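\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\overline G}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf The exact minimax law of the logarithm and the narrowest confidence bands for a regression function under right censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the smallest uniform error with which a H\"older regression function can be estimated from independently right-censored responses. The result holds up to the end of follow-up, for every continuous censoring law, every smoothness index and every dimension. The answer is expressed through Chernoff information. It is also the half-width of the narrowest simultaneous confidence band, and it is attained by a band which does not use the censoring law and has guaranteed coverage at every sample size. Under light censoring we obtain the constant of Korostelev and Donoho with a least favourable efficient variance. Under heavy censoring the law of the logarithm is no longer Gaussian. For lifetimes with bounded densities and smoothness at most one, we compute its rate and its constant, and show that the Hellinger distance gives the wrong constant.
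\end{abstract}

\section{Introduction-Motivations}

A regression function is commonly estimated from censored lifetimes by replacing each observation with a synthetic response and then smoothing (\cite{KSV}, \cite{FG}). For the synthetic responses given by inverse probability of censoring weights [I.P.C.W.], Maillot and Viallon \cite{MV} found the exact almost sure size of the largest deviation of the kernel estimator, uniformly in the bandwidth. Their law of the logarithm extends those of Einmahl and Mason \cite{EM} and of Deheuvels and Mason \cite{DM}, and it yields asymptotic simultaneous confidence bands. It requires bounded weights, so the lifetimes that matter must end strictly before follow-up does. The coverage at a given sample size and the choice of the bandwidth are left open in \cite{MV}.

Behind these points lies a question that does not refer to any particular estimator: \emph{how narrow can a valid simultaneous band be, for a given censoring law?} For Gaussian regression, the exact minimax error in sup-norm was found by Korostelev \cite{Kor} and Donoho \cite{Don}. It was carried over to density estimation by Korostelev and Nussbaum \cite{KN} and to random designs by Bertin \cite{Ber}. All these problems are locally Gaussian. A censored sample need not be, since few individuals remain under observation near the end of follow-up. Even without covariates, the usual asymptotics on the whole line need tail conditions (\cite{Gill}, \cite{CL}, \cite{Tian}). Without a Gaussian approximation, the Hellinger modulus of Donoho and Liu \cite{DL} and the affine estimators of Juditsky and Nemirovski \cite{JN} give the minimax error for a linear functional within a constant factor. Recent work on bands for censored data (\cite{HZR}, \cite{MP}) concerns validity under sequential sampling. We know of no earlier exact sup-norm constant for censored regression.

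We show that the exact answer is always given by a modulus based on the information of Chernoff \cite{Ch}, whose role in large-deviation efficiency is studied by Puhalskii and Spokoiny \cite{PS}. No tail condition is needed. Only the regression function is assumed smooth, and the other features of the conditional law may vary arbitrarily with the covariate. The central step of the proof is a localization lemma, which uses convexity alone and takes the place of local asymptotic normality.

Section~2 introduces the model, and Section~3 states the main result. In Section~4 we evaluate the constant under light, critical and heavy censoring, and describe the bands. Section~5 contains the proofs. Three standard facts are recalled in the Appendix.

\section{Notations and hypotheses}

Let $Y\in[0,1]$ be a lifetime, $C\in(0,\infty]$ a censoring time and $X\in\R^d$ a covariate. The horizon of the study is taken as time $1$, and a longer lifetime is replaced by $1$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\1_{\{Y\le C\}}$. Set $G(t)=\P(C\le t)$, $\bG=1-G$, $I=[0,1]^d$ and $\|g\|_I=\sup_I|g|$. Given a bounded Borel function $\psi$, the target is
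\[
m(x)=\E(\psi(Y)\mid X=x)=\theta(F_x),\qquad \theta(F):=\int\psi\,dF,
\]
where $F_x$ is the conditional law of $Y$. These laws belong to a given set $\PP$ of probability measures on $[0,1]$. We work under the following hypotheses.
\begin{itemize}
\item[$(\mathcal I)$] $C$ is independent of $(X,Y)$.
\item[$(G)$] $\bG$ is continuous on $[0,1]$ and positive on $[0,1)$.
\item[$(F.1)$] $X$ has a density $f$, continuous and positive on a neighbourhood of $I$.
\item[$(F.2)$] $\PP$ is convex and weakly closed, and $\theta$ is weakly continuous and not constant on $\PP$.
\end{itemize}
Thus $\bG$ may tend to $0$ at time $1$ at any speed. Hypothesis $(F.2)$ holds, for instance, when $\PP$ contains all laws and $\psi$ is continuous and not constant. We write $f_*=\min_If$ and $\Theta=\theta(\PP)=[\theta_-,\theta_+]$.

Fix $\beta,L>0$, let $\ell=\lceil\beta\rceil-1$, and set
\[
|g|_\beta=\max_{|j|=\ell}\,\sup_{x\ne x'}\frac{|D^jg(x)-D^jg(x')|}{|x-x'|^{\beta-\ell}},\qquad
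\Sigma=\{m:\R^d\to\Theta,\ |m|_\beta\le L\},
\]
where $|x|$ is the Euclidean norm. A Borel family $\bF=(F_x)_{x\in\R^d}$ of laws in $\PP$ is called \emph{admissible} if $m_{\bF}:x\mapsto\theta(F_x)$ belongs to $\Sigma$. Suprema over $\bF$ are taken over all admissible families.

When $Y$ has law $F$, the law $Q_F$ of $(Z,\delta)$ on $\OO=[0,1]\times\{0,1\}$ is given by
\[
Q_F(dt,1)=\bG(t)F(dt),\qquad Q_F(dt,0)=F((t,1])\,G(dt).
\]
For $0<s<1$ put $k_s(p,p')=sp+(1-s)p'-p^sp'^{\,1-s}\ge0$ and
\[
J_s(F,F')=\int k_s(dQ_F,dQ_{F'})=1-\int (dQ_F)^s(dQ_{F'})^{1-s}.
\]
The basic quantity of this paper is
\begin{equation}\label{cost}
\CC(\rho)=\inf\Big\{\sup_{0<s<1}\int_{\R^d}J_s(F_x,F'_x)\,dx:\ \bF,\bF'\text{ admissible},\ m_{\bF}(0)-m_{\bF'}(0)\ge2\rho\Big\}.
\end{equation}
It is the least Chernoff information, per unit of design intensity, between two models whose regression functions differ by $2\rho$ at a point. For large $n$ we define $\rho_n$ and $r_n$ by
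\begin{equation}\label{rho}
nf_*\,\CC(\rho_n)=\frac d\beta\log\frac1{\rho_n}=:r_n .
\end{equation}
By Lemma~\ref{lemC} below, this equation has a unique solution, and $\rho_n\to0$.

\section{Main result}

Estimators and bands are allowed to use auxiliary randomization.

\begin{theo}\label{main}
Assume $(\mathcal I)$, $(G)$ and $(F.1$-$2)$.

\noindent$(i)$ For each $\alpha\in(0,1)$ there is a band $[\underline m_n,\overline m_n]$, computed from the sample and from $\alpha,\psi,\PP,\beta,L$ only, such that, for every $n$, $G$, $f$ and admissible $\bF$,
\begin{equation}\label{cover}
\P\big(\underline m_n(x)\le m(x)\le\overline m_n(x)\text{ for all }x\in I\big)\ge1-\alpha,
\end{equation}
and such that, for every $G$, $f$ and $\e>0$,
\begin{equation}\label{width}
\lim_{n\to\infty}\sup_{\bF}\P\Big(\tfrac12\|\overline m_n-\underline m_n\|_I>(1+\e)\rho_n\Big)=0.
\end{equation}
$(ii)$ For every $G$, $f$ and $\e>0$,
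\begin{equation}\label{lower}
\lim_{n\to\infty}\inf_{\widehat m}\sup_{\bF}\P\big(\|\widehat m-m\|_I>(1-\e)\rho_n\big)=1,
\end{equation}
where the infimum is over all estimators, including those which use $G$ and $f$.
\end{theo}

The centre of the band is an estimator, and $\alpha$ is arbitrary. Hence the limit in \eqref{lower} becomes $0$ when $1-\e$ is replaced by $1+\e$, and $\rho_n$ is the exact asymptotic minimax error. Conversely, apply $(ii)$ to the centre of any band satisfying \eqref{cover}. For some $\bF$ depending on $n$, the largest half-width of that band exceeds $(1-\e)\rho_n$ with probability at least $1-\alpha-o(1)$.

\begin{rem}
The theorem concerns one function $\psi$, and its limits are in probability, uniformly over the model. The parameters $\beta$ and $L$ are given; a band with guaranteed coverage cannot adapt to them even without censoring (see \cite{Low}). When $G$ is known, the only properties of $F\mapsto Q_F$ that are needed are that it is affine, weakly continuous and injective.
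\end{rem}

\section{Corollaries-Applications}

\subsection{Corollaries}

Set $N_q=\inf\{\int_{\R^d}|g|^q:\ g\text{ bounded},\ |g|_\beta\le1,\ g(0)=1\}$. For $\beta\le1$ the infimum is attained at $(1-|x|^\beta)_+$. If, for some $q\ge2$ and $\kappa>0$,
\begin{equation}\label{Cq}
\CC(\rho)\sim\kappa N_qL^{-d/\beta}\rho^{q+d/\beta}\qquad(\rho\to0),
\end{equation}
then \eqref{rho} gives
\begin{equation}\label{rhoq}
\rho_n\sim\Big\{\frac{d\,L^{d/\beta}}{(q\beta+d)\,\kappa\,N_q\,f_*}\ \frac{\log n}{n}\Big\}^{\beta/(q\beta+d)} .
\end{equation}

We begin with light censoring. Let $W=1/\bG$, and let $e_F(t)$ be the mean of $\psi(Y)$ given $Y>t$ under $F$, with $e_F(t)=0$ if $F((t,1])=0$. The efficient variance for estimating $\theta(F)$ is
\[
V(F)=\int(\psi-\theta(F))^2dF+\int_0^1\int_{(t,1]}(\psi-e_F(t))^2dF\;dW(t).
\]

\begin{cor}\label{gauss}
Let $\PP$ be the set of all laws on $[0,1]$, let $\psi$ be continuous and not constant, and set $\sigma^2=\sup_FV(F)$. If $\sigma<\infty$, then \eqref{rhoq} holds with $q=2$ and $\kappa=1/(2\sigma^2)$. For $\psi(y)=y$, moreover:
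\begin{itemize}
\item[$(i)$] $\sigma<\infty$ if and only if $\inf_{t<1}\bG(t)/(1-t)^2>0$;
\item[$(ii)$] $\sigma$ keeps its uncensored value $1/2$ if and only if $G(t)\le t$ for all $t\in[0,1]$;
\item[$(iii)$] if $\bG(t)=(1-t)^b$ with $1\le b\le2$, then $\sigma=1/\big(1+\sqrt{b(2-b)}\big)$.
\end{itemize}
\end{cor}

For the classical regression function, uniform censoring on $[0,1]$ therefore costs nothing in the minimax sense. In the same situation the I.P.C.W. variance $\int\psi^2W\,dF-\theta(F)^2$, which enters the constant of \cite{MV}, is unbounded in $F$.

We now turn to heavier censoring. In the next statement, $a=0$ corresponds to the probability of death before the end of follow-up, and $a=1$ to one minus the mean lifetime.

\begin{cor}\label{heavy}
Let $\PP$ be the set of laws whose restriction to $[0,1)$ has a density bounded by $B>0$. Let $\psi(y)=(1-y)^a\1_{\{y<1\}}$ with $a\ge0$, let $\beta\le1$, and assume that $\bG(1-u)\sim cu^b$ as $u\downarrow0$, with $c>0$.

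\noindent$(i)$ If $b>2a+1$, then \eqref{rhoq} holds with $q=(b+1)/(a+1)>2$ and $\kappa=\max_{0<s<1}\kappa_s$, where
\begin{equation}\label{kappa}
\kappa_s=\frac{2^qc}{q}\,(1-s)\,\gamma_s^{1-q},\qquad
\gamma_s=\frac{B\,\Gamma(1-\nu)\,\Gamma(\nu+1/s)}{(a+1)\,\Gamma(1/s)},\qquad \nu=\frac1{q-1}.
\end{equation}
Moreover $\kappa>\kappa_{1/2}$.

\noindent$(ii)$ If $b=2a+1$, then
\[
\rho_n\sim\Big\{\frac{2B\beta d\,L^{d/\beta}}{c\,(a+1)(2\beta+d)^2N_2\,f_*}\ \frac{(\log n)^2}{n}\Big\}^{\beta/(2\beta+d)} .
\]
\end{cor}

\begin{rem}
Fixing $s=1/2$ in \eqref{cost} amounts to using the Hellinger distance. In case $(i)$ the same proof would then give $\kappa_{1/2}$, so the supremum over $s$ cannot be dispensed with. Case $(ii)$ includes the conditional survival probability at the end of a study with uniform censoring.
\end{rem}

\subsection{Construction of the bands}\label{construction}

Fix $\eta\in(0,1/20]$ and $\alpha\in(0,1)$. We first define a confidence set $\cS(\eta,\alpha)\subset\Sigma$. Let $K$ and $n_*$ be the integers of Proposition~\ref{rematch}, and take $\cS(\eta,\alpha)=\Sigma$ if $n<n_*$. Otherwise, that proposition produces a known law $G'$ and observations $(x_i,O_i)\in\R^d\times\OO$, $1\le i\le N$, which behave like a sample censored by $G'$. We list them in the lexicographic order of the $x_i$. Write $Q'_F$ and $J'_s$ for the quantities of Section~2 computed with $G'$, and set
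\[
\KK=\{(m,F_1,\dots,F_N)\in\Sigma\times\PP^N:\ \theta(F_i)=m(x_i)\text{ for all }i\}.
\]
Let $x\in I$ and $r>0$. To $s\in(0,1)$, $\lambda>0$ and continuous functions $\varphi_1,\dots,\varphi_N$ on $\OO$, associate $\Phi=s(1-s)\sum_i\varphi_i(O_i)$, the numbers
\begin{align*}
U&=\max_{\KK}\Big\{s\sum_i\int(e^{-(1-s)\varphi_i}-1)\,dQ'_{F_i}+\lambda m(x)\Big\},\\
U'&=\max_{\KK}\Big\{(1-s)\sum_i\int(e^{s\varphi_i}-1)\,dQ'_{F_i}-\lambda m(x)\Big\},
\end{align*}
and the interval
\begin{equation}\label{interval}
\Big[\frac{\Phi-U'-(1-s)r}{\lambda},\ \frac{\Phi+U+sr}{\lambda}\Big].
\end{equation}
Its centre is a constant plus a sum of synthetic responses. Its half-length $(U+U'+r)/(2\lambda)$ does not depend on the $O_i$. It is continuous in $(s,\lambda,\varphi)$ and measurable in $(G',x_1,\dots,x_N)$.

Set $\alpha'=(2^{-K-2}\alpha)^2$. For $j\ge1$ and $x\in I\cap2^{-j}\mathbb Z^d$, take
\begin{equation}\label{rj}
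r=r^{(j)}:=\log\big(2j(j+1)(2^j+1)^d/\alpha'\big).
\end{equation}
In a fixed dense sequence of triples $(s,\lambda,\varphi)$, select the first one whose half-length is within $4^{-\beta j}$ of the infimum. This minimization replaces the choice of a kernel, a bandwidth and a transformation of the responses. Let $\cS(\eta,\alpha)$ be the set of $m\in\Sigma$ which pass through all the selected intervals.

Finally, $\underline m_n$ and $\overline m_n$ are the lower and upper envelopes of
\begin{equation}\label{inter}
\bigcap_{l\ge1}\cS\big(1/(20l),\,2^{-l}\alpha\big).
\end{equation}
Both are set to $\theta_-$ if this set is empty. We make no claim about the cost of computing this band.

\section{Proofs}

After some preliminaries we prove the localization lemma. Applied to Lebesgue measure it leads to the lower bound, and applied to the empirical design it leads to the upper bound. By Fact~\ref{holder} and the Arzel\`a--Ascoli theorem, $\Sigma$ is uniformly equicontinuous and is compact for locally uniform convergence.

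\subsection{Preliminaries}

Under $(G)$, the affine map $F\mapsto Q_F$ is weakly continuous and injective. We have
\begin{equation}\label{dual}
J_s(F,F')=\sup_{\varphi\in C(\OO)}\Big\{s\int(1-e^{-(1-s)\varphi})\,dQ_F+(1-s)\int(1-e^{s\varphi})\,dQ_{F'}\Big\}.
\end{equation}
Indeed, ``$\ge$'' is the inequality between weighted arithmetic and geometric means. Equality follows by truncating $\log(dQ_F/dQ_{F'})$ and approximating it by continuous functions. Thus $J_s$ is jointly convex and lower semicontinuous. It is concave and continuous in $s$, and $J_s(F',F)=J_{1-s}(F,F')$.

For $|\lambda|\le1$ write $[F,F']_\lambda=\frac{1+\lambda}2F+\frac{1-\lambda}2F'$. To \emph{shrink} the pair $(F,F')$ by $\lambda$ is to replace it by $([F,F']_\lambda,[F,F']_{-\lambda})$. This keeps the midpoint of the two values of $\theta$ and multiplies their difference by $\lambda$. By convexity,
\begin{equation}\label{shrink}
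J_s([F,F']_\lambda,[F,F']_{-\lambda})\le
\begin{cases}\lambda J_s(F,F')&\text{if }\lambda\ge0,\\ |\lambda|J_{1-s}(F,F')&\text{if }\lambda<0.\end{cases}
\end{equation}
Fix $F_\pm\in\PP$ with $\theta(F_\pm)=\theta_\pm$. For $v\in\Theta$, let $F^{v}$ be the mixture of $F_+$ and $F_-$ with $\theta(F^v)=v$. Let $\theta_0$ be the centre of $\Theta$.

\begin{lem}\label{lemC}
The function $\CC$ is convex, $\CC(0)=0$, and $0<\CC(\rho)=O(\rho^{1+d/\beta})$ as $\rho\downarrow0$. Consequently $\rho_n$ is well defined for large $n$, and
\begin{equation}\label{conseq}
\rho_n\to0,\qquad n\rho_n^{d/\beta}/r_n\to\infty,\qquad \CC(\lambda\rho)\le\lambda\,\CC(\rho)\quad(0<\lambda\le1).
\end{equation}
\end{lem}

\begin{proof}
Mixtures of admissible families are admissible, which gives convexity. If $m_{\bF}(0)-m_{\bF'}(0)\ge2\rho$, then $m_{\bF}-m_{\bF'}\ge\rho$ on a ball whose radius depends only on $\rho$ and $\Sigma$. On the compact set $\{\theta(F)-\theta(F')\ge\rho\}$, the function $J_{1/2}$ is positive and lower semicontinuous. Hence $\CC(\rho)>0$.

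Next, take a smooth bump $g$ with $0\le g\le g(0)=\rho$, $|g|_\beta\le L$ and support of radius $O(\rho^{1/\beta})$. By \eqref{shrink}, the families $F^{\theta_0\pm g(x)}$ show that $\CC(\rho)=O(\rho^{1+d/\beta})$. Thus $\CC$ is continuous and increasing near $0$, and the other claims follow from \eqref{rho}.
\end{proof}

\begin{lem}\label{compare}
If $G'$ satisfies $(G)$ and $\bG'\ge c\,\bG$ on $[0,1]$, then $J'_s\ge cJ_s$.
\end{lem}

\begin{proof}
By Fubini's theorem, $J_s(F,F')=\E\,\iota(C\wedge1)$, where
\[
\iota(t)=\int_{[0,t]}k_s(dF,dF')+k_s\big(F((t,1]),F'((t,1])\big).
\]
The function $k_s$ is convex and homogeneous, so $\iota$ is nondecreasing. It remains to write $J_s=\int_0^\infty\P(\iota(C\wedge1)>z)\,dz$ and to compare the tails.
\end{proof}

\subsection{A localization lemma}

\begin{lem}\label{local}
For $\eta\in(0,1/20]$ there are $A\ge1$, $\zeta\in(0,1)$ and $\rho_0>0$, depending only on $\eta,\beta,L,d,\Theta$, with the following property. Let $0<\rho\le\rho_0$, $h=\rho^{1/\beta}$ and $x_0\in\R^d$. Partition $\R^d$ into the lattice cells of side $\zeta h$. Let $\mu$ be a locally finite measure which gives mass at least $(\zeta h)^d$ to each cell within distance $\sqrt h$ of $x_0$. Let $m,m'\in\Sigma$ satisfy $m(x_0)-m'(x_0)\ge2\rho$, and let $F_x,F'_x\in\PP$ be Borel families with $\theta(F_x)=m(x)$ and $\theta(F'_x)=m'(x)$ for $\mu$-almost all $x$.

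Then there are $v\in\Theta$, a function $g$ supported in $[-Ah,Ah]^d$ with $g(0)=(1-2\eta)\rho$, and admissible families $(H_x^\pm)$ with $\theta(H_x^\pm)=v\pm g(x)$, such that
\[
\sup_s\int J_s(H^+_x,H^-_x)\,dx\le E:=\sup_s\int J_s(F_x,F'_x)\,\mu(dx).
\]
In particular, $E\ge\CC((1-2\eta)\rho)$.
\end{lem}

\begin{proof}
We choose $A$, then $\zeta$, then $\rho_0$. The constants $c_1,\dots,c_4$ depend only on $\beta,L,d$. Put $g_0=(m-m')/2$ and $\bar m=(m+m')/2$.

\emph{Step 1: recentring.} Start at $x_0$. If the cube of half-side $2Ah$ around the current point contains a point where $|g_0|$ is more than twice as large, move there. Since $g_0$ is bounded, this stops after $O(\log(1/\rho))$ moves, at a point $x_1$. Let $D$ and $D^+$ be the cubes with centre $x_1$ and half-sides $Ah$ and $2Ah$. If $\rho_0$ is small, $D^+$ lies within distance $\sqrt h$ of $x_0$. Shrink all the pairs $(F_x,F'_x)$ by $\rho/g_0(x_1)\in[-1,1]$. This does not increase $E$, so we may assume that
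\[
g_0(x_1)=\rho,\qquad |g_0|\le2\rho\ \text{ on }D^+,\qquad |g_0|_\beta\le L .
\]
By Fact~\ref{holder}, for $x,x'\in D^+$ and $|j|\le\ell$,
\begin{equation}\label{osc}
|D^jg_0(x)|\le c_1\rho h^{-|j|},\qquad |g_0(x)-g_0(x')|\le c_1\rho\,(|x-x'|/h)^{\beta\wedge1}.
\end{equation}

\emph{Step 2: cutting off.} Fix a smooth $\chi_0:\R^d\to[0,1]$, supported in $[-1,1]^d$, with $\chi_0(0)=1$. Let $\chi(x)=\chi_0((x-x_1)/(Ah))$. For $|j|=\ell$, expand $D^j(\chi g_0)$ by Leibniz's rule and use \eqref{osc} and $\rho=h^\beta$. On $D^+$, the term $\chi D^jg_0$ has $(\beta-\ell)$-H\"older constant at most $L+O(A^{\ell-\beta})$, and each other term has constant $O(1/A)$. All these terms vanish outside $D$. Hence $|\chi g_0|_\beta\le L+c_2A^{\ell-\beta}$ on $\R^d$. Choose $A$ so that
\[
g:=(1-2\eta)\chi g_0\quad\text{satisfies}\quad|g|_\beta\le L .
\]

\emph{Step 3: averaging.} For a set $T$ with $0<\mu(T)<\infty$, let $F_T,F'_T,g_T,\bar m_T$ be the $\mu$-averages of $F_x,F'_x,g_0,\bar m$ over $T$. The laws $F_T$ and $F'_T$ belong to $\PP$, and $\theta$ takes the values $\bar m_T\pm g_T$ on them. By Jensen's inequality,
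\begin{equation}\label{jensen}
\mu(T)J_s(F_T,F'_T)\le\int_TJ_s(F_x,F'_x)\,\mu(dx).
\end{equation}
By \eqref{osc}, $g_0\ge\rho/2$ on the cube with centre $x_1$ and half-side $c_3h$, for some $c_3\in(0,1)$. Take $\zeta\le c_3/2$, and let $T_0$ be the union of the cells contained in this cube. Then $\mu(T_0)\ge(c_3h)^d$, so that
\begin{equation}\label{ref}
g_{T_0}\ge\rho/2,\qquad \sup_sJ_s(F_{T_0},F'_{T_0})\le(c_3h)^{-d}E .
\end{equation}

\emph{Step 4: restoring the means.} Let $v=(1-\eta)\bar m(x_1)+\eta\theta_0$. For $x\notin D$ put $H_x^\pm=F^v$. For $x\in D$, let $T\subset D^+$ be the cell containing $x$, and put
\[
H_x^\pm=(1-2\eta)[F_T,F'_T]_{\pm\chi(x)}+\eta\,[F_{T_0},F'_{T_0}]_{\pm\lambda(x)}+\eta\,F^{v(x)},
\]
where
\[
\lambda(x)=\frac{(1-2\eta)\chi(x)(g_0(x)-g_T)}{\eta\,g_{T_0}},\qquad
v(x)=\frac{v-(1-2\eta)\bar m_T-\eta\,\bar m_{T_0}}{\eta}.
\]
By \eqref{osc} and \eqref{ref}, $\eta|\lambda(x)|\le c_4\zeta^{\beta\wedge1}$, so $|\lambda(x)|\le1$ for small $\zeta$. Also, $\eta|v(x)-\theta_0|$ is at most the oscillation of $\bar m$ on $D^+$. By equicontinuity, $v(x)\in\Theta$ for small $\rho_0$. Thus $H^\pm_x\in\PP$, and by construction $\theta(H_x^\pm)=v\pm g(x)$. Convexity, \eqref{shrink}, \eqref{jensen} and \eqref{ref} give, for every $s$,
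\[
\int J_s(H_x^+,H_x^-)\,dx\le(1-2\eta)E+c_4\zeta^{\beta\wedge1}(2A/c_3)^dE .
\]
This is at most $E$ for small $\zeta$. It remains to translate $x_1$ to the origin.
\end{proof}

\subsection{Proof of Theorem \ref{main}: lower bound part}

Take $\eta\le1/20$ with $4\eta<\e$, and let $\rho=(1-\eta)\rho_n$ and $h=\rho^{1/\beta}$. By \eqref{conseq}, some pair competing in $\CC(\rho)$ has value at most $(1-\eta/2)\CC(\rho_n)$. Apply Lemma~\ref{local} to it, with $\mu$ equal to Lebesgue measure, and shrink the resulting pairs by $1-\eta$. We obtain $v$, $g$ and $H^\pm_x$ such that
\begin{equation}\label{pair}
g(0)>(1-\e)\rho_n,\qquad \sup_s\int J_s(H_x^+,H_x^-)\,dx\le\Big(1-\frac\eta2\Big)\CC(\rho_n),\qquad
\frac\eta2\le\frac{dQ_{H_x^+}}{dQ_{H_x^-}}\le\frac2\eta .
\end{equation}

Fix a cube in $I$ on which $f\le(1+\eta/4)f_*$. Place in it $M$ windows $x_k+[-Ah,Ah]^d$, at mutual distances at least $2^{1/(\beta-\ell)}Ah$. For large $n$ we can take $M\ge c_5h^{-d}\ge c_5e^{r_n}$, with $c_5>0$ independent of $n$. For $\omega\in\{\pm1\}^M$, let $F_x=H^{\omega_k}_{x-x_k}$ in the $k$th window and $F_x=F^v$ elsewhere. The regression function is $v+\sum_k\omega_kg(\cdot-x_k)$. The derivatives of order $\ell$ of $g$ are bounded by $L(Ah)^{\beta-\ell}$, so the spacing ensures that this function is in $\Sigma$. An estimator with error at most $(1-\e)\rho_n$ determines every $\omega_k$. It is therefore enough to show that, under the uniform prior on $\omega$, the probability of guessing $\omega$ tends to $0$.

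We may replace the sample size by a Poisson variable of mean $(1+\eta/8)n$, which exceeds $n$ with probability tending to one. The windows then carry independent Poisson processes. Fix a window. Let $P_\pm$ be the two possible laws of its process, and $p_\pm$ the densities of their intensities. By Fact~\ref{poisson}, \eqref{pair} and \eqref{rho}, for all $s$,
\[
\Psi(s):=\log\int dP_+^s\,dP_-^{1-s}=-\int k_s(p_+,p_-)\ge-\Big(1+\frac\eta8\Big)\Big(1+\frac\eta4\Big)\Big(1-\frac\eta2\Big)r_n\ge-\Big(1-\frac\eta8\Big)r_n .
\]
By the last bound in \eqref{pair}, $\Psi$ is smooth on $[0,1]$ and vanishes at both ends. Choose $s\in(0,1)$ with $\Psi'(s)=0$. Under the law $dP_*=e^{-\Psi(s)}dP_+^s\,dP_-^{1-s}$, the variable $\Xi=\log(dP_+/dP_-)$ has mean $0$ and variance
\[
\Psi''(s)=\int p_+^sp_-^{1-s}\log^2\frac{p_+}{p_-}\le\frac8\eta\int(\sqrt{p_+}-\sqrt{p_-})^2=-\frac{16}\eta\Psi(1/2)\le\frac{16r_n}\eta .
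\]
Here we used $\log^2(p/p')\le4(\sqrt p-\sqrt{p'})^2/(p\wedge p')$. Jensen's inequality now gives
\[
\int dP_+\wedge dP_-\ge e^{\Psi(s)}\int e^{-|\Xi|}dP_*\ge\pi_n:=\exp\big\{-(1-\eta/8)r_n-4\sqrt{r_n/\eta}\big\}.
\]
The signs are independent under the posterior. Hence the probability of guessing them all is at most $(1-\pi_n/2)^M$. Since $M\pi_n\to\infty$, this proves \eqref{lower}. \qed

\subsection{Proof of Theorem \ref{main}: upper bound part}

\subsubsection{The case where the censoring law is known}

The next argument is the saddle-point construction of Juditsky and Nemirovski \cite{JN}, with the two tails weighted by $s$ and $1-s$. We use the notations of Section~\ref{construction}, with $G'$ and $x_1,\dots,x_N$ fixed.

\begin{prop}\label{saddle}
$(i)$ Let $(m,F_1,\dots,F_N)\in\KK$, and let the $O_i$ be independent with laws $Q'_{F_i}$. Then the interval \eqref{interval} contains $m(x)$ with probability at least $1-2e^{-r}$.

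\noindent$(ii)$ Let $\rho>0$. Suppose that $\sup_s\sum_iJ'_s(F_i,F'_i)>r$ for all pairs of elements of $\KK$ with $m(x)-m'(x)\ge2\rho$. Then some triple $(s,\lambda,\varphi)$ gives a half-length smaller than $\rho$.
\end{prop}

\begin{proof}
Since $\log z\le z-1$, we have
\[
\E e^{-\Phi/s}\le e^{(U-\lambda m(x))/s},\qquad \E e^{\Phi/(1-s)}\le e^{(U'+\lambda m(x))/(1-s)} .
\]
Markov's inequality gives $(i)$.

For $(ii)$ we apply Fact~\ref{sion} three times. The set $\KK$ is compact and convex, and so is the set $\mathcal A\subset\KK^2$ of pairs with $m(x)-m'(x)\ge2\rho$. First, there is one $s$ such that $\sum_iJ'_s(F_i,F'_i)>r$ on all of $\mathcal A$; any $s$ will do if $\mathcal A$ is empty. At each point of $\KK^2$, the supremum over $\lambda\ge0$ of
\begin{equation}\label{lagr}
\sum_iJ'_s(F_i,F'_i)-\lambda\big(m(x)-m'(x)-2\rho\big)
\end{equation}
then exceeds $r$. So, secondly, there is one $\lambda$ for which \eqref{lagr} exceeds $r$ on all of $\KK^2$. Taking two equal elements shows that $\lambda>0$. Thirdly, insert \eqref{dual} in \eqref{lagr}. The resulting expression is concave and continuous in $(\varphi_i)$, and affine and continuous on $\KK^2$. So for one choice of $(\varphi_i)$ its minimum over $\KK^2$ exceeds $r$. This minimum equals $2\lambda\rho-U-U'$.
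\end{proof}

\subsubsection{The case where the censoring law is unknown}

Substituting an estimate for $G$ in \eqref{interval} would call for tail conditions. We instead reassign the individuals to artificial censoring times, in the spirit of Efron's redistribution to the right \cite{Efron}.

\begin{prop}\label{rematch}
Let $\eta\in(0,1/20]$, $\alpha\in(0,1)$ and $n'=(1-3\eta)e^{-2\eta}n$. There are integers $K,n_*$, depending only on $\eta$ and $\alpha$, and for $n\ge n_*$ a randomized rule which computes from the sample a law $G'$ satisfying $(G)$ and a finite set $\widetilde\xi\subset\R^d\times\OO$, with the following properties. On an extension of the probability space there are a point process $\xi$ and an event $\Omega_0$, with $\P(\Omega_0)\ge1-\alpha/2$, such that:
\begin{itemize}
\item[$(i)$] given $G'$, $\xi$ is a sample of Poisson$(n')$ size from the law of $(X,Y)$, independently censored by $G'$;
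\item[$(ii)$] on $\Omega_0$, $\bG'\ge e^{-2\eta}\bG$ on $[0,1]$, and $\widetilde\xi$ is $\xi$ with at most $K$ points deleted;
\item[$(iii)$] $\P(\widetilde\xi\in\mathcal E,\,\Omega_0\mid G')\le2^{K+1}\P(\xi\in\mathcal E\mid G')^{1/2}$ for every measurable set $\mathcal E$, which may depend on $G'$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: the law $G'$.} Use the first $n_0=\lfloor\eta n\rfloor$ observations as a pilot sample. Fix an integer $k\ge1+8/(\alpha\eta^2)$, and take $n_*$ so large that $n_0\ge k$. Let $\tau$ be the $k$th largest pilot time, let $R_0(t)=\#\{i\le n_0:Z_i\ge t\}$, and consider the stopped Nelson--Aalen estimator
\[
\widehat\Lambda(t)=\sum_{i\le n_0}\frac{(1-\delta_i)\1_{\{Z_i\le t\wedge\tau\}}}{R_0(Z_i)} .
\]
The process $\widehat\Lambda(t)+\log\bG(t\wedge\tau)$ is a local martingale. Observed censoring times are almost surely distinct, so its quadratic variation is at most $\sum_{j\ge k}j^{-2}\le1/(k-1)$. By Doob's inequality, it stays in $[-\eta,\eta]$ with probability at least $1-\alpha/8$.

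Let $\Lambda'$ interpolate $\widehat\Lambda$ linearly between $0$ and its jump times, and be constant afterwards. Then $|\Lambda'-\widehat\Lambda|\le1/k\le\eta$. Set $\bG'=e^{-\Lambda'}$ on $[0,1]$, and put the remaining mass at $\infty$. With probability at least $1-\alpha/8$,
\begin{equation}\label{ratio}
e^{-2\eta}\,\bG(t\wedge\tau)\le\bG'(t)\le e^{2\eta}\,\bG(t\wedge\tau)\qquad(0\le t\le1).
\end{equation}

\emph{Step 2: the reassignment.} Draw $N'$ from the Poisson$(n')$ law, and let $n_1=n-n_0$. If $N'>n_1$, let $\widetilde\xi$ be empty and let $\xi$ consist of $N'$ fresh draws. Otherwise consider $n_1$ slots. The slots $j\le N'$ receive independent times $C'_j$ with law $G'$, and the others receive $C'_j=0$. Put the $n_1$ remaining individuals in the slots, in their original order.

Now go through their observed censoring times in increasing order. Suppose that an individual is censored at time $t$ while in a slot with $C'_j>t$. Among the individuals with $Z>t$ who are in a slot with $C'\le t$, take the one with the lowest slot number, and exchange the two individuals. If there is no such individual, stop and put $t_*=t$. If the procedure never stops, put $t_*=1$.

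Let $(X'_j,Y'_j)$ belong to the final occupant of slot $j$, and set
\[
Z'_j=Y'_j\wedge C'_j,\qquad \delta'_j=\1_{\{Y'_j\le C'_j\}},\qquad \xi=\{(X'_j,Z'_j,\delta'_j):j\le N'\}.
\]
Let $\widetilde\xi$ consist of the points of $\xi$ with $Z'_j\le t_*$. This set can be computed from the data. Indeed, if the final occupant of slot $j$ is uncensored, $Y'_j$ is known. An individual censored at $t<t_*$ is left in a slot with $C'_j\le t$ and never moves again. So every censored final occupant is known to have $Y'_j>C'_j\wedge t_*$. Then $(Z'_j,\delta'_j)=(C'_j,0)$ if $C'_j\le t_*$, and $Z'_j>t_*$ otherwise.

\emph{Step 3: the law of $\xi$.} Condition on the pilot sample, on $N'\le n_1$, and on all the $C_i$ and $C'_j$. The map $(X_i,Y_i)_i\mapsto(X'_j,Y'_j)_j$ acts as a permutation of coordinates on each of finitely many measurable pieces. We claim that it is injective. An exchange at a time $t'\ge t$ involves two individuals with $Y>t$. Hence, whether the occupant of slot $j$ just before time $t$ has $Y>t$ can be read from $Y'_j$. The decision at time $t=C_i$ depends only on these indicators, on the current allocation and on the conditioning variables. By induction, the whole sequence of exchanges is a function of the output, which proves the claim.

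The images of the pieces are thus disjoint, and permutations preserve the product law. So the law of the output is bounded by the product law, and hence equals it. This proves $(i)$.

\emph{Step 4: the number of deleted points.} Let $R(t)$ count the $n_1$ individuals with $Z>t$, let $R'(t)$ count the points of $\xi$ with $Z'>t$, and put $u(t)=n\P(Z>t)$. If the procedure stops, all the individuals counted by $R(t_*)$, and the one censored at $t_*$, are in slots with $C'>t_*$. Hence $R'(t_*)>R(t_*)$.

For a standard Poisson process $\Pi$, the variable $\sup_{z\ge0}(|\Pi(z)-z|-\eta z/2)$ is almost surely finite. We use this twice. First, with probability tending to one the $n_1$ individuals include a sample of Poisson$((1-3\eta/2)n)$ size. Secondly, given the pilot sample, $R'$ is a time-changed Poisson process, and under \eqref{ratio} its mean is at most $(1-3\eta)u(t)$ for $t\le\tau$. So there are $K_0$ and $n_*$, depending only on $\eta$ and $\alpha$, such that outside a further event of probability $\alpha/4$ we have $N'\le n_1$ and
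\[
R(t)\ge(1-2\eta)u(t)-K_0,\qquad R'(t)\le(1-5\eta/2)u(t)+K_0\qquad(t\le\tau).
\]
Comparison with uniform order statistics gives $\E u(\tau)\le nk/(n_0+1)\le k/\eta$. Hence $u(\tau)\le8k/(\alpha\eta)$ with probability at least $1-\alpha/8$.

Let $\Omega_0$ be the event on which \eqref{ratio} and all these bounds hold. On $\Omega_0$, a stop at $t_*\le\tau$ forces $u(t_*)\le4K_0/\eta$, and so $R'(t_*)\le5K_0/\eta$. A stop at $t_*>\tau$ gives $R'(t_*)\le R'(\tau)\le8k/(\alpha\eta)+K_0$. This proves $(ii)$ for a suitable $K$.

\emph{Step 5: the effect of deletion.} Condition on $G'$. Let $\Upsilon$ be the intensity mass of the triples whose time exceeds all the times in $\xi$. By the quantile transformation, $\Upsilon$ is stochastically smaller than a standard exponential variable. The deleted points have larger times than all the points kept. By Mecke's formula (Fact~\ref{poisson}), the probability that $\xi$ has $p$ such points whose deletion leaves a member of $\mathcal E$ is at most
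\[
\E\big[\1_{\mathcal E}(\xi)\Upsilon^p/p!\big]\le\P(\xi\in\mathcal E)^{1/2}\sqrt{(2p)!}/p!\le2^p\,\P(\xi\in\mathcal E)^{1/2}.
\]
Summing over $0\le p\le K$ proves $(iii)$.
\end{proof}

\subsubsection{End of the proof}

\emph{Coverage.} Suppose that the intervals of Section~\ref{construction} were computed from $\xi$. Condition on $G'$ and on the covariates of $\xi$. By Proposition~\ref{saddle}$(i)$ and \eqref{rj}, some interval would miss $m$ with probability at most $\sum_j2(2^j+1)^de^{-r^{(j)}}=\alpha'$. By Proposition~\ref{rematch}$(iii)$,
\[
\P\big(m\notin\cS(\eta,\alpha)\big)\le\alpha/2+2^{K+1}\sqrt{\alpha'}=\alpha .
\]
A union bound in \eqref{inter} gives \eqref{cover}.

\emph{Width.} Fix $\eta$ and $\alpha$, and set $\rho=(1+\eta)\rho_n/(1-10\eta)$ and $h=\rho^{1/\beta}$. There are $O(h^{-d})$ cells of side $\zeta h$ within distance $\sqrt h$ of $I$, and $f\ge(1-\eta/2)f_*$ on them for large $n$. By \eqref{conseq}, $nh^d/\log(1/h)\to\infty$. The Poisson tail bound shows that, with probability tending to one uniformly in $\bF$, each of these cells contains at least $(1-\eta)n'f_*(\zeta h)^d+K$ covariates of $\xi$. We work on this event and on $\Omega_0$.

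Let $\mu$ be the counting measure of the covariates of $\widetilde\xi$, divided by $(1-\eta)n'f_*$. It satisfies the hypothesis of Lemma~\ref{local} at every $x\in I$. Consider two elements of $\KK$ with $m(x)-m'(x)\ge2\rho$. By Lemmas~\ref{compare} and~\ref{local}, and by \eqref{conseq},
\[
\sup_s\sum_iJ'_s(F_i,F'_i)\ge e^{-2\eta}(1-\eta)n'f_*\,\CC((1-2\eta)\rho)\ge(1-10\eta)\frac{\rho}{\rho_n}\,r_n=(1+\eta)r_n .
\]
Let $\vartheta\in(0,1)$ be fixed, and choose $j$ with $2^{-j}\le\vartheta h<2^{1-j}$. Then $r^{(j)}=r_n+O(\log r_n)$. By Proposition~\ref{saddle}$(ii)$, for large $n$ all the intervals of level $j$ have half-length at most $\rho+4^{-\beta j}\le\rho+\rho^2$.

If $g$ is half the difference of two members of $\cS(\eta,\alpha)$, then $|g|\le\rho+\rho^2$ on $I\cap2^{-j}\mathbb Z^d$. Fact~\ref{holder}, applied to cubes of side $h$ inside $I$, gives
\[
\|g\|_I\le\rho+\rho^2+c_0(\sqrt d\,\vartheta)^{\beta\wedge1}(\|g\|_I+L\rho).
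\]
For small $\vartheta$ and large $n$, it follows that $\|g\|_I\le(1+\eta)\rho\le(1+30\eta)\rho_n$. Applying this to the $l$th set in \eqref{inter}, we get
\[
\limsup_{n\to\infty}\sup_{\bF}\P\Big(\tfrac12\|\overline m_n-\underline m_n\|_I>\big(1+\tfrac3{2l}\big)\rho_n\Big)\le2^{-l}\alpha .
\]
Letting $l\to\infty$ proves \eqref{width}. \qed

\subsection{Proofs of Corollaries \ref{gauss} and \ref{heavy}}

\subsubsection{Proof of Corollary \ref{gauss}}

\emph{Lower bound on $\CC$.} Let $\theta(F)-\theta(F')=2\Delta$, $F_0=(F+F')/2$ and $e=e_{F_0}$. Consider the augmented synthetic response (see \cite{RL})
\[
\varphi=\delta\,\psi(Z)W(Z)+(1-\delta)\,e(Z)W(Z)-\int_0^Ze\,dW .
\]
Let $M(t)=\1_{\{C\le t\}}+\log\bG(t\wedge C)$. Given $Y=y$, we have $\varphi=\psi(y)+\int_0^y(e-\psi(y))W\,dM$. The expected quadratic variation of this martingale integral is $\int_0^y(e-\psi(y))^2dW$. It is finite for $F_0$-almost all $y$, because $V(F_0)<\infty$. Hence $\varphi$ is unbiased for $\theta$ under $F$ and under $F'$, and has variance $V(F_0)$ under $F_0$. By the Cauchy--Schwarz inequality,
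\[
4\Delta^2\le\int(\varphi-\theta(F_0))^2\big(\sqrt{dQ_F}+\sqrt{dQ_{F'}}\big)^2\int\big(\sqrt{dQ_F}-\sqrt{dQ_{F'}}\big)^2\le8\sigma^2J_{1/2}(F,F').
\]
Integrating over $x$ and rescaling gives $\CC(\rho)\ge N_2L^{-d/\beta}\rho^{2+d/\beta}/(2\sigma^2)$.

\emph{Upper bound on $\CC$.} Since $W$ is continuous on $[0,1)$, Fatou's lemma shows that $V$ is weakly lower semicontinuous. So $\sigma^2$ is approached by laws $F$ with finitely many atoms $y_1<\dots<y_k<1$. Parametrize the laws on these atoms by the hazards $\lambda_i=F(\{y_i\})/S_i$, $i<k$, where $S_i=F([y_i,1])$. The Fisher information matrix is diagonal, with entries $\bG(y_i)S_i/(\lambda_i(1-\lambda_i))$, and $\partial\theta/\partial\lambda_i=S_i(\psi(y_i)-e_F(y_i))$. The Cram\'er--Rao bound is therefore $\sum_iv_iW(y_i)$, where
\[
v_i=S_i\lambda_i(1-\lambda_i)(\psi(y_i)-e_F(y_i))^2 .
\]
It equals $V(F)$, since $\int(\psi-\theta(F))^2dF=\sum_iv_i$ and $\int_{(t,1]}(\psi-e_F(t))^2dF=\sum_{y_i>t}v_i$.

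There is thus a smooth curve $F^{(z)}$ through $F$ with $\theta(F^{(z)})=\theta(F)+z$ and with information $1/V(F)$ at $z=0$. Its likelihood ratios tend to one uniformly, so
\[
\sup_sJ_s(F^{(z)},F^{(-z)})\sim z^2/(2V(F))\qquad(z\to0).
\]
Take $z=\rho\,g((L/\rho)^{1/\beta}x)$, with $g$ nearly attaining $N_2$. This proves \eqref{Cq}.

\emph{The case $\psi(y)=y$.} Means minimize quadratic loss. So, for any number $e_0$ and function $e$,
\begin{equation}\label{bracket}
V(F)\le\int\Big[(y-e_0)^2+\int_0^y(y-e(t))^2dW(t)\Big]F(dy),
\end{equation}
with equality when $e_0=\theta(F)$ and $e=e_F$.

$(i)$ The choice $e_0=e=1$ gives $\sigma^2\le\sup_{y<1}(1-y)^2W(y)$. The law with mass $1/2$ at $y$ and at $1$ has $V=(1-y)^2W(y)/4$.

$(ii)$ For $e_0=1/2$ and $e=1$, the bracket in \eqref{bracket} equals $1/4+\varpi(y)$, where $\varpi(1)=0$ and, for $y<1$,
\[
\varpi(y)=(1-y)^2G(y)/\bG(y)-y(1-y).
\]
This has the sign of $G(y)-y$. The law with mass $1/2$ at $0$ and at $1$ has $V=1/4$. Mixing it with a mass $z$ at $y$ gives $V=1/4+z\varpi(y)+O(z^2)$. Both implications follow.

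$(iii)$ Let $1<b<2$, $\omega=2/(b+\sqrt{b(2-b)})$ and $e_0=b\omega^2/2=1/(1+\sqrt{b(2-b)})$. One checks that
\[
\frac{b(1-\omega)}{b-1}=1-e_0,\qquad \frac{b(1-\omega)^2}{2-b}=2e_0-1 .
\]
For $e(t)=t+\omega(1-t)$ and $u=1-y$, the bracket in \eqref{bracket} is then
\[
(1-e_0-u)^2+(2e_0-1)(1-u^{2-b})-2(1-e_0)(u^{2-b}-u)+u^{2-b}-u^2=e_0^2 .
\]
Equality holds in \eqref{bracket} for the law with $F((t,1])=(b\omega/2)(1-t)^{1/\omega-1}$ and remaining mass at $0$. Hence $\sigma=e_0$. The case $b=1$ is contained in $(ii)$. For $b=2$, the proof of $(i)$ gives $\sigma\le1$, and the reverse inequality holds because $V$ increases with $b$. \qed

\subsubsection{Proof of Corollary \ref{heavy}}

Hypothesis $(F.2)$ holds. For $a=0$ this is because, on $\PP$, $\theta$ is a uniform limit of integrals of continuous functions. We write densities as functions of $u=1-y$. For $z>0$, let
\[
\phi_s(z)=\max_{w\ge0}\{z(1-w)-k_s(1,w)\}.
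\]
The maximum is attained at $w=(1+z/(1-s))^{-1/s}$, and $\phi_s(z)=O(z\wedge z^2)$. By homogeneity,
\begin{equation}\label{point}
k_s(p,p')\ge z(p-p')-B\phi_s(z)\qquad(0\le p,p'\le B).
\end{equation}
Keep only the uncensored part of $J_s$, and take $z=\lambda u^a/\bG(1-u)$ with $\lambda>0$. Whenever $\theta(F)-\theta(F')\ge2\Delta$, we obtain
\begin{equation}\label{Jlow}
J_s(F,F')\ge2\lambda\Delta-B\int_0^1\bG(1-u)\,\phi_s\Big(\frac{\lambda u^a}{\bG(1-u)}\Big)du .
\end{equation}
We use $\lambda=(1-s)c\,\e^{b-a}$, with $\e>0$. If $\bG(1-u)$ is replaced by $cu^b$, equality holds in \eqref{point} at $(p,p')=(B,Bw_\e(u))$, where
\[
w_\e(u)=\big(1+(\e/u)^{b-a}\big)^{-1/s}.
\]

\emph{Case $(i)$, lower bound on $\CC$.} An integration by parts and a beta integral give
\[
B\int_0^\infty u^a(1-w_\e)\,du=\frac{B\e^{a+1}}{(a+1)s}\int_0^1t^{\nu+1/s-1}(1-t)^{-\nu}dt=\gamma_s\e^{a+1}.
\]
Choose $\e$ so that this equals $2\Delta$. The quantity $\mathcal J(\e)=cB\int_0^\infty u^bk_s(1,w_\e)\,du$ is proportional to $\e^{b+1}$. By pointwise optimality, $\e'\mapsto\lambda\gamma_s\e'^{\,a+1}-\mathcal J(\e')$ is maximal at $\e'=\e$. Differentiating, we find
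\[
\mathcal J(\e)=2\lambda\Delta/q=\kappa_s\Delta^q .
\]
In \eqref{Jlow}, substitute $u=\e t$. After division by $\e^{b+1}$, the integrand is dominated by a multiple of $t^a\wedge t^{2a-b}$, which is integrable. So the subtracted term is $(1+o(1))(2\lambda\Delta-\mathcal J(\e))$, and
\[
J_s(F,F')\ge(1+o(1))\kappa_s\Delta^q\qquad(\Delta\to0).
\]
Since $\beta\le1$, every pair in \eqref{cost} satisfies $m_{\bF}(x)-m_{\bF'}(x)\ge2(\rho-L|x|^\beta)$. Integrating over $x$ gives the lower bound in \eqref{Cq}.

\emph{Case $(i)$, upper bound on $\CC$.} The smooth function $\kappa_s$ tends to $0$ at both ends of $(0,1)$. From now on, let $s$ be a maximizer. Put $u_0=\min(1/2,1/(4B))$, and define $\e$ from a small $\Delta>0$ by
\[
2\Delta=B\int_0^{u_0}u^a(1-w_\e)\,du\sim\gamma_s\e^{a+1}.
\]
Let $F$ and $F'$ have densities $B$ and $Bw_\e$ on $(0,u_0]$. On $(u_0,2u_0]$ give both the constant density $\Delta/\int_{u_0}^{2u_0}u^adu$. Put the remaining masses, which are at least $1/2$, at $y=1$. Then $\theta(F)$ and $\theta(F')$ equal $v\pm\Delta$, where $v$ does not depend on $\Delta$.

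For every $s'\in(0,1)$, concavity in $s'$ gives $k_{s'}(p,p')\le(\sqrt p-\sqrt{p'})^2$. At time $1-u$ with $u\le u_0$, the two survival functions differ by
\[
D(u)=B\int_u^{u_0}(1-w_\e)=O\big(\e\min\{1,(u/\e)^{a-b+1}\}\big),
\]
and they agree for $u>u_0$. After an integration by parts, the censored part of $J_{s'}(F,F')$ is therefore at most
\begin{equation}\label{cens}
2B\int_0^{u_0}\bG(1-u)D(u)(1-w_\e(u))\,du=O\Big(\e^{b+2}+\e^{b+1}\int_1^{u_0/\e}\e t\cdot t^{2a-b}dt\Big).
\end{equation}
This is $o(\e^{b+1})$ by dominated convergence. Dominated convergence also shows that the uncensored part is $(\mathcal H(s')+o(1))\Delta^q$, uniformly in $s'$, where
\[
\mathcal H(s')=(2/\gamma_s)^q\,cB\int_0^\infty u^bk_{s'}(1,w_1)\,du .
\]
The function $\mathcal H$ is concave. Integrating \eqref{point} over the half-line shows that $\mathcal H(s')\ge\kappa_{s'}$, with equality at $s'=s$. Any supporting line of $\mathcal H$ at $s$ is thus tangent to $s'\mapsto\kappa_{s'}$ at its maximum, and so is horizontal. Hence $\mathcal H\le\kappa$. Using these pairs with $\Delta=(\rho-L|x|^\beta)_+$, and $w_0=1$ when $\Delta=0$, completes the proof of \eqref{Cq}.

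Finally, let $\Psi_0=\Gamma'/\Gamma$. The derivative of $\log\kappa_{1/p}$ at $p=2$ is $1/2-(\Psi_0(2+\nu)-\Psi_0(2))/\nu$. It is negative, because $\Psi_0$ is strictly concave, $\nu<1$ and $\Psi_0(3)-\Psi_0(2)=1/2$. Hence $\kappa>\kappa_{1/2}$.

\emph{Case $(ii)$.} Use the same pairs with $s=1/2$, and put $\Lambda=\log(1/\e)$. Now $1-w_\e(u)\sim2(\e/u)^{a+1}$ as $u/\e\to\infty$, so $\Delta\sim B\e^{a+1}\Lambda$. As $w\to1$, $k_{s'}(1,w)=(s'(1-s')/2+o(1))(1-w)^2$ uniformly in $s'$. So the uncensored part of $J_{s'}$ is $(2s'(1-s')+o(1))\,cB\e^{b+1}\Lambda$, while \eqref{cens} is $O(\e^{b+1})$.

In the other direction, $\phi_{1/2}(z)=2z^2/(1+2z)$. The two terms on the right of \eqref{Jlow} are then asymptotic to $cB\e^{b+1}\Lambda$ and to half this quantity. Both bounds are therefore asymptotic to
\[
\frac{cB\e^{b+1}\Lambda}2\sim\frac{c\,(a+1)\Delta^2}{2B\log(1/\Delta)} .
\]
Integrating over $x$ as before gives
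\[
\CC(\rho)\sim\frac{c\,(a+1)N_2L^{-d/\beta}\rho^{2+d/\beta}}{2B\log(1/\rho)},
\]
and \eqref{rho} yields the claim. \qed

\appendix
\section{Appendix}

The first fact follows from Taylor's formula and the equivalence of norms on the polynomials of degree at most $\ell$.

\begin{fact}\label{holder}
There is $c_0=c_0(\beta,d)$ with the following property. Let $|g|_\beta\le L$, let $T$ be a cube of side $h$, and put $S=\sup_T|g|+Lh^\beta$. Then, for $x,x'\in T$ and $|j|\le\ell$,
\[
|D^jg(x)|\le c_0Sh^{-|j|},\qquad |g(x)-g(x')|\le c_0S\,(|x-x'|/h)^{\beta\wedge1}.
\]
\end{fact}

\begin{fact}[Sion \cite{Sion}]\label{sion}
Let $\mathcal U$ and $\mathcal V$ be convex subsets of topological vector spaces, with $\mathcal U$ compact. Let $\Phi(u,v)$ be real valued, convex and lower semicontinuous in $u$, and concave and upper semicontinuous in $v$. Then $\min_u\sup_v\Phi=\sup_v\min_u\Phi$.
\end{fact}

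The first identity below follows from the form of the Poisson likelihood. The second is the multivariate Mecke formula (Theorem~4.4 in \cite{LP}).

\begin{fact}\label{poisson}
If $P_\pm$ are the laws of Poisson processes with finite intensities $\mu_\pm$, then $\int dP_+^s\,dP_-^{1-s}=\exp\{-\int k_s(d\mu_+,d\mu_-)\}$. If $\xi$ is a Poisson process with finite intensity $\mu$, and $H\ge0$ is measurable, then
\[
\E\sum_{S\subset\xi,\ \#S=p}H(\xi\setminus S,S)=\frac1{p!}\int\E\,H(\xi,\{z_1,\dots,z_p\})\,\mu(dz_1)\cdots\mu(dz_p).
\]
\end{fact}

\end{document}
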